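\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Kt}{\textbf{K}$_t$}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ext}[1]{[\![#1]\!]_{\M}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eop}{\hspace*{\fill}$\triangleleft$}

\begin{document}
\mainmatter
\title{Tense logic on rational Kripke models:\\ a proof of regularity by one construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tense logic on rational Kripke models}
\institute{}
\maketitle

\begin{abstract}
Bekker and Goranko proved that every formula of the basic tense logic \Kt{} defines an effectively computable regular language in a Kripke model presented by a finite transducer and finite automata. We give a short, self-contained proof that invokes no closure property of regular languages or rational relations. Each word is assigned a finite nested set, its \emph{type}. The type can be updated letter by letter, and it determines the truth of all formulae below a given modal rank. Thus one deterministic automaton serves all these formulae, and a formula only selects the accepting states.
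\end{abstract}

\section{Introduction}

Finite automata are a standard means of describing infinite sets of states in symbolic verification \cite{BJNT}. A very general setting of this kind is that of \emph{rational graphs} \cite{Morvan}, whose vertices are words and whose edges are recognized by an asynchronous transducer. Bekker and Goranko \cite{BG} added regular valuations and called the resulting structures \emph{rational Kripke models}. Their main theorem \cite[Theorem 1]{BG} states that the extension of any formula of \Kt{} in such a model is regular and can be computed. This note gives a simpler proof of that theorem, including its effectiveness.

The proof in \cite{BG} builds an automaton for each subformula. For the modalities it uses a synchronized product, stuttering runs and the erasure of $\epsilon$; for the other connectives it uses the boolean closure of regular languages. As noted there, the modal case also follows from results of Nivat \cite{Nivat,Berstel}, but these contain the difficulty. The shortest complete proof previously known to us is the same induction with three textbook constructions, each with its own correctness argument: the product of a transducer and an automaton for a diamond, the subset construction with $\epsilon$-closure for a negation, and a union or product of automata for a disjunction.

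Here there is one construction and one correctness argument for it (Lemma~\ref{lem:update}). We put all the machines presenting the model side by side. For a word $u$ we record the state reached by each run on $u$ and, recursively, the same information about the output of that run. At depth one this is the subset construction of Rabin and Scott \cite{RS}. Some such argument is unavoidable, because the theorem for $\neg p$ already says that nondeterministic automata can be complemented. Our point is that this argument, with one more coordinate, is all the automata theory needed. No automaton is built for a connective, and the induction on formulae only unfolds a definition.

The ingredients have precedents. Describing a state up to a given modal rank by nested sets is classical; see Fine \cite{Fine}. Van der Meyden \cite{Meyden} updates such objects, his $k$-trees, step by step in epistemic logic. Pin and Sakarovitch \cite{PS} recognize inverse images under transductions by matrices of subsets of a monoid, a two-sided counterpart of one level of our types. The closest construction we know is that of Maubert and Pinchinat \cite[Section 5]{MP}. To synthesize strategies, they simulate a transducer by a powerset construction, once for each nesting of their modality. One level of our recursion is likewise a determinized product. What we contribute is the arrangement in which this single step covers the variables, the boolean connectives, both modalities and the set of states at once. We claim neither a new theorem nor a faster algorithm.

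Sections \ref{sec:prel} and \ref{sec:rkm} fix the notation. The proof occupies Section \ref{sec:types}, where types are computed, and Section \ref{sec:mc}, where formulae are evaluated on them. Section \ref{sec:compl} records the size of the automaton.

\section{Preliminaries}\label{sec:prel}

\subsection{The logic \Kt}

The formulae of \Kt{} are given by
\[ \varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \langle R\rangle\varphi \mid \langle R^{-1}\rangle\varphi , \]
with conjunction and boxes as abbreviations. A Kripke model $\M=(S,R,V)$ consists of a set $S$, a relation $R\subseteq S\times S$, and a set $V(p)\subseteq S$ for each variable $p$. The semantics is the usual one. In particular, for $\rho\in\{R,R^{-1}\}$ we have $\M,u\models\langle\rho\rangle\psi$ iff $\M,v\models\psi$ for some $v$ with $u\,\rho\,v$. The \textbf{extension} $\ext{\varphi}$ is the set of states where $\varphi$ holds. The \textbf{modal rank} $mr(\varphi)$ is the nesting depth of modalities in $\varphi$.

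\subsection{Transducers and automata}

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty word. A \textbf{transducer} is a finite directed graph with an initial state, a set of accepting states, and edges $q\xrightarrow{x/y}r$, where $x,y\in\Sigma\cup\{\epsilon\}$. (Edges labeled by longer words can be subdivided into such edges.) The \textbf{input} of a path is the concatenation of its labels $x$, and its \textbf{output} is the concatenation of its labels $y$. The transducer recognizes the input--output pairs of the paths from the initial state to accepting states. Relations recognized in this way are \textbf{rational}.

As in \cite[Section 6.2]{BG}, we view a finite automaton as a transducer all of whose output labels are $\epsilon$. It may be nondeterministic and have edges with input $\epsilon$.

\section{Rational Kripke models}\label{sec:rkm}

\begin{definition}
A Kripke model $\M=(S,R,V)$ is \textbf{rational} if $S$ and all $V(p)$ are regular subsets of $\Sigma^*$ and $R$ is rational. A \textbf{presentation} of $\M$ consists of a transducer for $R$ and finite automata for $S$ and the sets $V(p)$.
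\end{definition}

Fix a presentation. A formula mentions only finitely many variables, so we discard the others. Let $G$ be the disjoint union of the machines in the presentation and a second copy of the transducer, in which every label $x/y$ is changed to $y/x$. Write $Q$ for the set of states of $G$ and $I$ for the set of its initial states. Write $F_R$, $F_{R^{-1}}$, $F_S$ and $F_p$ for the accepting sets of the respective components.

A \textbf{run} is a path in $G$, possibly empty, that starts in $I$. A run stays in one component, so for all words $u,v$ and for $\rho\in\{R,R^{-1}\}$:
\begin{align}
u\,\rho\,v &\iff \text{some run with input $u$ and output $v$ ends in $F_\rho$}, \label{eq:R}\\
u\in V(p) &\iff \text{some run with input $u$ ends in $F_p$}, \label{eq:p}\\
u\in S &\iff \text{some run with input $u$ ends in $F_S$}. \label{eq:S}
\end{align}

\section{Types of words}\label{sec:types}

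\begin{definition}\label{def:type}
The \textbf{$n$-type} $t_n(u)$ of a word $u\in\Sigma^*$ is defined by $t_0(u)=\emptyset$ and
\[ t_{n+1}(u)=\{(q,t_n(v)) \mid \text{some run with input $u$ and output $v$ ends in $q$}\}. \]
\end{definition}

Thus $t_n(u)$ lies in the finite set $H_n$, where $H_0=\{\emptyset\}$ and $H_{n+1}=\mathcal{P}(Q\times H_n)$.

\begin{lemma}\label{lem:update}
From $G$ and $n$ one can compute $t_n(\epsilon)$ and a map $\delta_n:H_n\times\Sigma\to H_n$ such that $t_n(ua)=\delta_n(t_n(u),a)$ for all $u\in\Sigma^*$ and $a\in\Sigma$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Assume the claim for $n$, and put $\delta_n(s,\epsilon)=s$. For $X\subseteq Q\times H_n$ and $x\in\Sigma\cup\{\epsilon\}$ let
\[ \step_x(X)=\{(r,\delta_n(s,y)) \mid (q,s)\in X \text{ and } q\xrightarrow{x/y}r \text{ is an edge of } G\}. \]
Let $\cl(X)$ be the least superset of $X$ closed under $\step_\epsilon$. Since $Q\times H_n$ is finite, it is computed by adding pairs until no new one appears.

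Suppose that a run ends in $q$ with output $v$, so that it contributes the pair $(q,t_n(v))$ in Definition \ref{def:type}. After an edge $q\xrightarrow{x/y}r$ is appended, it contributes $(r,t_n(vy))=(r,\delta_n(t_n(v),y))$. Hence $\step_x$ describes exactly the effect of appending one edge with input $x$, and $\cl$ that of appending zero or more edges with input $\epsilon$.

The runs with input $\epsilon$ are the empty runs followed by zero or more edges with input $\epsilon$. The runs with input $ua$ are the runs with input $u$ followed by one edge with input $a$ and then zero or more edges with input $\epsilon$. Therefore
\[ t_{n+1}(\epsilon)=\cl\bigl(I\times\{t_n(\epsilon)\}\bigr), \qquad t_{n+1}(ua)=\cl\bigl(\step_a(t_{n+1}(u))\bigr), \]
and we take $\delta_{n+1}(X,a)=\cl(\step_a(X))$. \eop
\end{proof}

\section{Model checking \Kt{} by types}\label{sec:mc}

For $X\in\bigcup_n H_n$ define $X\Vdash\varphi$ by recursion on $\varphi$, with the classical clauses for $\neg$ and $\vee$, and with
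\begin{align*}
X\Vdash p &\iff q\in F_p \text{ for some } (q,s)\in X,\\
X\Vdash\langle\rho\rangle\psi &\iff q\in F_\rho \text{ and } s\Vdash\psi \text{ for some } (q,s)\in X.
\end{align*}
All these sets are finite, so $\Vdash$ is decidable.

\begin{lemma}\label{lem:truth}
If $u\in S$ and $n>mr(\varphi)$, then $\M,u\models\varphi$ iff $t_n(u)\Vdash\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, for all $u$ and $n$ at once. For a variable the claim is \eqref{eq:p}, as $n\geq1$. The boolean cases are immediate. By \eqref{eq:R}, $t_n(u)\Vdash\langle\rho\rangle\psi$ iff $t_{n-1}(v)\Vdash\psi$ for some $v$ with $u\,\rho\,v$. Any such $v$ is in $S$, and $n-1>mr(\psi)$, so the inductive hypothesis applies. \eop
\end{proof}

\begin{example}
Let $\Sigma=\{a\}$, $S=a^*$, $R=\{(a^k,a^{k+1})\mid k\geq0\}$ and $V(p)=(aa)^*$. The transducer has edges $i\xrightarrow{a/a}i\xrightarrow{\epsilon/a}f$, with $i$ initial and $f$ accepting. The automaton for $p$ has edges $e\xrightarrow{a/\epsilon}o\xrightarrow{a/\epsilon}e$, with $e$ initial and accepting. For brevity we leave out the components for $R^{-1}$ and $S$. The types are
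\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & t_1(a^k) & t_2(a^k)\\[2pt]
k \text{ even} & E=\{i,f,e\}\times\{\emptyset\} & \{(i,E),(f,O),(e,E)\}\\
k \text{ odd} & O=\{i,f,o\}\times\{\emptyset\} & \{(i,O),(f,E),(o,E)\}.
\end{array}
\]
Since $E\Vdash p$ and $O\nVdash p$, only the $2$-type containing $(f,E)$ satisfies $\langle R\rangle p$. So $\ext{\langle R\rangle p}=a(aa)^*$.
\end{example}

\begin{theorem}[Bekker and Goranko]\label{thm:main}
Given a presentation of a rational Kripke model $\M=(S,R,V)$ and a formula $\varphi$ of \Kt, one can compute a deterministic finite automaton recognizing $\ext{\varphi}$.
\end{theorem}

\begin{proof}
Let $n=mr(\varphi)+1$. Take $H_n$ as the set of states, $t_n(\epsilon)$ as the initial state and $\delta_n$ as the transition function. By Lemma \ref{lem:update}, these are computable and the state reached on $u$ is $t_n(u)$. Let $X$ be accepting iff it contains a pair $(q,s)$ with $q\in F_S$ and $X\Vdash\varphi$. By \eqref{eq:S} and Lemma \ref{lem:truth}, the automaton accepts $u$ iff $u\in S$ and $\M,u\models\varphi$. \eop
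\end{proof}

\begin{corollary}
For \Kt{} on rational Kripke models given by presentations, global model checking is effective, and local model checking and satisfiability in the model are decidable.
\end{corollary}

\begin{proof}
For the first task, output the automaton of Theorem \ref{thm:main}. For the second, run it on the given word. For the third, test whether an accepting state is reachable. \eop
\end{proof}

\section{Complexity}\label{sec:compl}

We have $|H_0|=1$ and $|H_{n+1}|=2^{|Q|\,|H_n|}$, so the number of states in Theorem \ref{thm:main} is a tower of exponentials of height $mr(\varphi)+1$. For formulae with few alternations between boxes and diamonds, the procedure of \cite[Section 6]{BG} is more economical, since it need not determinize at every level. Non-elementary behavior is known to occur in this setting: To \cite{To} exhibited a fixed automatic, hence rational, graph whose modal theory has non-elementary complexity.

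\section{Concluding remarks}

The theorem rests on two facts: the type of $ua$ is computable from the type of $u$ and the letter $a$, and the truth of a formula at $u$ is computable from a sufficiently deep type of $u$. For a fixed presentation with finitely many variables, the states and transitions of the automaton depend only on the modal rank.

The proof never uses that the two transducers in $G$ recognize converse relations, or that there are just two of them. It therefore applies unchanged to any finite family of rational relations on $S$ given by transducers, with one component of $G$ for each modality.

\end{document}
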